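\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,float}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OO}{\mathrm{O}}
\date{}

\begin{document}

\begin{center}
{\sc\Large The Limits of Bias Correction for the\\[2mm]
Height, Width and Area of a Peak}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how far any estimator can reduce the bias for a geometric feature of a
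regression curve. The design density is known, the responses are Gaussian or
Poisson, and the feature solves a regular system of equations. For the height of
a twice continuously differentiable peak, its width at half maximum, its area
between the half maximum points, or a ratio of two such areas, the least
worst-case bias at variance $\lambda n^{-4/5}$ has order
$n^{-2/5}(\log\lambda)^{-8/5}$ for $C\le\lambda\le e^{cn}$. For the value of the
curve at a fixed point, the same variance gives bias $\OO(n^{-2/5}\lambda^{-2})$.
This is a case of a general theorem for nondegenerate features over H\"older
classes, which also covers peak locations, level crossings and inflection points.
The cost of bias reduction becomes exponential at a level that can be read off
the defining equations. When the curve is smoother than these equations require,
our bounds match up to constants except for variances within an arbitrarily small
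power of $n$ of the transition.
\medskip

\noindent{\bf Index terms:} Nonparametric regression, bias reduction,
bias-variance tradeoff, peak estimation.
\end{abstract}

\section{Introduction}

At a fixed point $x$, a kernel smoother with bandwidth $h$ estimates a twice
continuously differentiable regression function $m$ with bias $\OO(h^2)$ and
variance $\OO(1/(nh))$. By undersmoothing one can therefore obtain
\begin{equation}\label{eq:classical}
\text{variance }\ \OO(\lambda\, n^{-4/5})\qquad\text{and}\qquad
\text{bias }\ \OO(\lambda^{-2}n^{-2/5})
\end{equation}
for any $\lambda\ge1$. Multiplicative corrections
\cite{LN,JLN,Glad} reduce the bias in another way. Hengartner, Matzner-L\o ber,
Rouvi\`ere and Burr \cite{HMRB} show that, for fixed $m$ and $x$, correcting an
oversmoothed pilot gives bias $\mathrm o(h^2)$ and leaves the asymptotic variance
unchanged.
\medskip

Their work is motivated by gamma spectroscopy, where isotopes are identified from
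the positions, amplitudes and areas of peaks, and from ratios of areas. It is the
bias in these quantities that they wish to remove. But none of these quantities
is the value of $m$ at a fixed point. Each is read off the curve at places, such
as the summit or the half maximum points, that depend on the unknown curve. We
ask how much of this bias can be removed, by any method and at any cost in
variance.
\medskip

Very little of it can. Suppose that the design density is known, that the
responses are Gaussian or Poisson, and that $m$ ranges over a small $C^2$
neighborhood of a positive curve whose peaks have nonzero curvature at the summit
and nonzero slopes at half maximum. For the height, the width at half maximum,
the area between the half maximum points and the ratio of two such areas, we
prove that the best possible tradeoff is
\begin{equation}\label{eq:headline}
\text{variance }\ \lambda\, n^{-4/5}\qquad\text{and}\qquad
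\text{worst-case bias }\asymp(\log\lambda)^{-8/5}\,n^{-2/5},
\end{equation}
for $C\le\lambda\le e^{cn}$. Even a variance of $n^{100}$ gains only a power of
$\log n$ in the bias.

The reason is as follows. Add a fine ripple to the peak, and then slide the
summit along the ripple by a broad tilt that is hard to detect. The height
oscillates as the summit moves. The mean of a nearly unbiased estimator has to
follow these oscillations. That mean is an analytic function of the tilt, and
many oscillations force an exponentially large variance.
\medskip

The tradeoff between bias and variance over all estimators was determined for
linear functionals in Gaussian white noise by Low \cite{Low}. Derumigny and
Schmidt-Hieber \cite{DSH} developed general lower bounds and applied them to
pointwise, integrated, boundary and sparse estimation. For functionals that have
no unbiased estimator, qualitative impossibility results are given in
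\cite{DS,LB,HP}. For the location and the height of a peak, the theory has
concentrated on rates of convergence and limit laws; see \cite{Has,Mul,BGZ}.
Dorigo \cite{Dor} studies the bias of the fitted amplitude in a parametric peak
model. Banerjee, Durot and Sen \cite{BDS} found that averaging isotonic estimates
of a level crossing over many subsamples loses the optimal worst-case rate. To
our knowledge, the least bias at a given variance is not determined in this
literature for any of the features above. The present paper adds three things.
\begin{itemize}
\item One theorem covers a general class of implicitly defined features. The
answer depends only on the smoothness and on two integers, which are found by
differentiating the defining equations.
\item The lower bound is attained by an explicit estimator, up to exponentially
large variances. The one gap is a narrow transition range at higher smoothness
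(Remark~\ref{rem:gap}). The estimator needs a known design density, but only two
moments of the noise.
\item The obstruction persists in the fixed-function asymptotics of \cite{HMRB},
and it cannot be avoided by averaging estimates from independent runs.
\end{itemize}

Several tools are borrowed. Replacing a functional by one that has an unbiased
estimator is the method of \cite{LNS,CL}, and entire functions are used for this
purpose in \cite{KZ}. Products involving too many fine scales are discarded in
\cite{KP,Rob}. Our surrogate functional is a smoothed Kac--Rice integral. We
estimate it by the Poisson randomization familiar from Monte Carlo methods
\cite{Wag}, and compute second moments by a form of Bargmann's isometry
\cite{Bar}. Jensen's formula is used to count zeros in mixture models in
\cite{PW}.
\medskip

Section~\ref{sec:prelim} defines the features and the estimator.
Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} applies
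them to the usual descriptors of a peak. All proofs are in
Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ distributed as $(X,Y)$,
where $X$ has density $f$ on $[0,1]$ and $m(x)=\E(Y\mid X=x)$. The space $C^\beta$
consists of the functions on $[0,1]$ with $\lfloor\beta\rfloor$ continuous
derivatives, the last being H\"older of exponent $\beta-\lfloor\beta\rfloor$ when
$\beta$ is not an integer. Its usual norm is $\|\cdot\|_{C^\beta}$. Functions on
$[0,1]$ are extended by zero, and we write
$$u^{(-1)}(x)=\int_{-\infty}^xu(y)\dd y .$$
For a random variable $Z$, put $\|Z\|=(\E|Z|^2)^{1/2}$. We fix an even $C^\infty$
function $\chi$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.
The letters $c,C$ denote positive constants that may change from line to line.
They do not depend on $n$, on the bandwidths, or on the member $m$ of the class
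under study.

For a functional $\theta$ on a class $\F$, the least bias at variance $V$ is
$$B_n(V)=\inf\Big\{\sup_{m\in\F}|\E_mT-\theta(m)|\ :\ \sup_{m\in\F}\V_m(T)\le V\Big\},$$
where $T$ ranges over all estimators based on the $n$ observations.

\subsection{Features of a curve}

Fix integers $1\le p\le k$ and $r\ge0$, and polynomial maps
$b,c_{ij}:\R^k\to\R^k$. Let $\Omega\subset\R^k$ be bounded, open and convex, and
suppose that the first $p$ coordinates of its points lie in a compact interval
$I\subset(0,1)$. Let $\Omega_0\subset\Omega$ be compact. For $t\in\Omega$ set
\begin{equation}\label{eq:G}
G(t;m)=b(t)+G_1(t;m),\qquad
G_1(t;m)=\sum_{i=1}^p\sum_{j=-1}^r c_{ij}(t)\,m^{(j)}(t_i).
\end{equation}

\begin{defi}
Suppose that $G(t;m)=0$ has a unique solution $t(m)$ in $\Omega$. The points
$t_1(m),\dots,t_p(m)$ are the \emph{landmarks}, and the last coordinate
$\theta(m)=t_k(m)$ is the \emph{feature}.
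\end{defi}

For instance, the area between the half maximum points is the coordinate $t_4$ in
$$m'(t_1)=0,\qquad m(t_2)=m(t_3)=\tfrac12m(t_1),\qquad t_4=m^{(-1)}(t_3)-m^{(-1)}(t_2).$$
If the Jacobian $\partial_tG$ is invertible, the implicit function theorem gives,
for $m,g\in C^{r+1}$,
\begin{equation}\label{eq:variation}
\frac{\mathrm d}{\mathrm ds}\,t_l(m+sg)\Big|_{s=0}
=\sum_{i=1}^p\sum_{j=-1}^r a^l_{ij}(m)\,g^{(j)}(t_i(m)),
\end{equation}
where $a^l_{ij}(m)$ is the $l$th coordinate of
$-\partial_tG(t(m);m)^{-1}c_{ij}(t(m))$. For $l=k$ we denote the right-hand side
by $\dot\theta_m(g)$.

\subsection{A multiscale bias correction}\label{sec:estimator}

Fix a smoothness $\beta\ge r+1$ and put
$$h_n=n^{-(\beta-r)/(2\beta+1)},\qquad \gamma=\frac{\beta+r+1}{2\beta+1}.$$
Thus $h_n$ is the usual rate for estimating $m^{(r)}$ at a point. To a bandwidth
$h$ we attach a pilot bandwidth $\ell$ and a number $\tau$ by
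\begin{equation}\label{eq:scales}
\ell=(nh)^{-1/(\beta+r+1)},\qquad
\tau=\frac{\ell^{\beta-r}}{h}=n\ell^{2\beta+1}=\frac1{nh^2\ell^{2r+1}}
=\Big(\frac{h_n}{h}\Big)^{1/\gamma}.
\end{equation}
The estimator is built in three steps.
\medskip

\emph{An analytic surrogate.} Let
$D(y)=(2\pi)^{-k}\int_{\R^k}e^{\mathrm i\xi\cdot y}\chi(|\xi|)\dd\xi$ and
$D_h(y)=h^{-k}D(y/h)$. The function $D$ is entire. On $\R^k$ it is real, has
integral one, and has vanishing moments of all positive orders. Choose a real
$\omega\in C_c^\infty(\Omega)$ equal to one near $\Omega_0$. For complex-valued
$u$, define
\begin{equation}\label{eq:Phi}
\Phi(u)=\int t_k\,\mu_u(\mathrm dt),\qquad
\mu_u(\mathrm dt)=\omega(t)\,D_h\big(G(t;u)\big)\det\partial_tG(t;u)\dd t .
\end{equation}

\emph{A pilot and its corrections.} Let $K$ be a real $C^\infty$ kernel supported
in $[-1,1]$, with integral one and vanishing moments of orders
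$1,\dots,\lfloor\beta\rfloor+1$. Write $K_h=K(\cdot/h)/h$. Put
$\ell_0=\max(\ell,h)$, $\ell_j=2^{-j}\ell_0$ and $J=\lceil\log_2(\ell_0/h)\rceil$,
so that $h/2<\ell_J\le h$. For $z\in\CC$ let
$$H_z=K_{\ell_0}+\sum_{j=1}^Jz^j\,(K_{\ell_j}-K_{\ell_{j-1}}),\qquad
Z_{i,z}=\frac{Y_i}{f(X_i)}\,H_z(\cdot-X_i).$$
The value $z=0$ gives the pilot kernel, and $z=1$ gives the finest kernel.

\emph{Unbiased estimation and truncation.} Imagine that the sample continues
indefinitely, and let $N$ be an independent Poisson variable with mean $n/2$. Put
$$U_z=\prod_{i=1}^N\Big(1+\frac2n\frac{\partial}{\partial s_i}\Big)\,
\Phi\Big(\sum_{i=1}^Ns_iZ_{i,z}\Big)\Big|_{s=0}.$$
This is a polynomial in $z$ with real coefficients. For an entire function
$F(z)=\sum_jF_jz^j$, write $\Pi_WF=\sum_{j\le W}F_j$. Our estimator is
\begin{equation}\label{eq:estimator}
\widehat\theta_h=\E\big(T^\circ\,\mathbf 1_{\{N\le n\}}\,\big|\,(X_i,Y_i)_{i\le n}\big),
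\qquad T^\circ=\Pi_WU .
\end{equation}
The integer $W$ is of order $J+\tau+1$ and is specified in \eqref{eq:W}.

\section{Theoretical Analysis of Bias Reduction for Features}\label{sec:main}

\subsection{Assumptions}

The upper bound uses the first five of the following conditions.
\begin{enumerate}
\item The density $f$ is known, bounded, and bounded away from zero on $[0,1]$.
\item $\E_m(Y^2\mid X)\le C$ for all $m\in\F$.
\item The class $\F$ is a bounded subset of $C^\beta$, with $\beta\ge r+1$.
\item There is $\kappa>0$ such that, for every $m\in\F$, the map $G(\cdot;m)$ has
a zero in $\Omega_0$, has positive Jacobian determinant on $\Omega$, and satisfies
$|G(t;m)-G(t';m)|\ge\kappa|t-t'|$ on $\Omega$.
\item An integer $\nu\in\{r-1,r\}$ is given. If $\nu=r-1$, then $a^k_{ir}(m)=0$ for
all $i$ and all $m\in\F$.
\item The class $\F$ contains a $C^\beta$ ball centered at a function $m_0$ whose
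landmarks are distinct. Moreover $a^k_{1\nu}(m_0)\ne0$, and $a^1_{i_0r}(m_0)\ne0$
for some $i_0\le p$.
\item Given $X$, either $Y$ is $\mathcal N(m(X),\sigma^2)$ with $\sigma>0$ fixed,
or $Y$ is Poisson with mean $m(X)$. In the second case the members of $\F$ are
strictly positive.
\end{enumerate}

Assumption 4 says that the equations determine the feature in a stable way. By
assumptions 5 and 6, $\nu$ is the highest derivative of $g$ that appears in
$\dot\theta_m(g)$. Assumption 6 is the nondegeneracy condition: this derivative is
evaluated at a landmark, labeled $t_1$, whose position responds to $g^{(r)}$. We
call $(r,\nu)$ the \emph{type} of the feature. Section~\ref{sec:examples} checks
these conditions on examples.

\subsection{A technical aside}

The first two moments of the estimator can be computed exactly in a complex
Gaussian model, whatever the law of the noise. Let $B=(B_1+\mathrm iB_2)/\sqrt2$,
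where $B_1,B_2$ are independent Brownian motions, and define the smooth random
functions
$$\zeta_z(x)=\sqrt{\frac2n}\int_0^1H_z(x-y)
\Big(\frac{\E(Y^2\mid X=y)}{f(y)}\Big)^{1/2}\dd B(y).$$

\begin{lemma}\label{lem:iso}
Under assumptions 1--3, put $\widetilde U_z=\Phi(H_z*m+\zeta_z)$. For all
$z,z'\in\CC$,
$$\E U_z=\E\widetilde U_z=\Phi(H_z*m),\qquad
\E\,U_z\overline{U_{z'}}=\E\,\widetilde U_z\overline{\widetilde U_{z'}} .$$
\end{lemma}

Bias and variance are thus both governed by the behavior of $\Phi$ under complex
perturbations. For a deterministic or random function $g$, put
$$N_g(x)=\frac1h\sum_{j=-1}^r|g^{(j)}(x)|+|g^{(r+1)}(x)|,\qquad
[g]=\sup_{x\in I}\|N_g(x)\| .$$

\begin{prop}\label{prop:exp}
Suppose that assumptions 1--5 hold. Let $q=r+1-\nu\in\{1,2\}$, $0<h\le1$ and
$m\in\F$. Then
\begin{equation}\label{eq:approx}
|\Phi(m)-\theta(m)|\le Ch^{\beta-\nu}.
\end{equation}
Moreover $\Phi(m+g)=\Phi(m)+\dot\theta_m(g)+\Gamma_1(g)+Q(g)$, where $\Gamma_1$ is
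linear and the following bounds hold. Let $g$ be the sum of a deterministic
complex function with $[\,\cdot\,]\le a$ and a centered complex Gaussian one with
$[\,\cdot\,]\le s$, both integrable and $C^{r+1}$ near $I$. Then
\begin{equation}\label{eq:rem}
\|\Gamma_1(g)\|\le Ch^q(a+s),\qquad \|Q(g)\|\le Ch^q(a+s)^2e^{C(a+s^2)}.
\end{equation}
\end{prop}

\subsection{Main results}

Write
$$v(h)=\frac1{nh^{2\nu+1}},\qquad V_n=v(h_n).$$
For $\nu\ge0$, a kernel estimate of $m^{(\nu)}$ at a known point has bias
$\OO(h^{\beta-\nu})$ and variance $\OO(v(h))$. For a feature, the same bias costs
an additional factor that is exponential in $\tau=(h_n/h)^{1/\gamma}$.

\begin{theo}\label{th:lower}
Under assumptions 1--7, let $\mathcal B\subset\F$ be any $C^\beta$ ball centered
at $m_0$. There are $c,A>0$ such that, for $A/n\le h\le n^{-1/(2\beta+1)}$ and
every estimator $T$,
$$\sup_{m\in\mathcal B}|\E_mT-\theta(m)|\le c\,h^{\beta-\nu}
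\quad\Longrightarrow\quad \V_{m_0}(T)\ge c\,v(h)\,e^{c\tau}.$$
\end{theo}

\begin{theo}\label{th:upper}
Under assumptions 1--5, let $\eta>0$. There are $C,A>0$ and a choice of $W$ such
that, for $A/n\le h\le n^{-1/(2\beta+1)}$ and all $m\in\F$,
$$|\E_m\widehat\theta_h-\theta(m)|\le Ch^{\beta-\nu},\qquad
\V_m(\widehat\theta_h)\le\frac Cn+C\,v(h)\big(1+n^\eta\tau e^{C\tau}\big).$$
If $\beta=r+1$, one may take $\eta=0$.
\end{theo}

Together the two theorems give the tradeoff.

\begin{theo}\label{th:frontier}
Under assumptions 1--7, let $\varepsilon>0$. There are $c,C>0$ such that the
following hold for all large $n$, uniformly in $V=\lambda V_n\ge C/n$.
\begin{itemize}
\item[(i)] If $n^\varepsilon\le\lambda\le e^{cn}$, or if $\beta=r+1$ and
$C\le\lambda\le e^{cn}$, then
$$B_n(V)\asymp\Big(\frac{h_n}{(\log\lambda)^{\gamma}}\Big)^{\beta-\nu}.$$
\item[(ii)] If $\nu\ge0$ and
$Cn^{-2(\beta-\nu)/(2\beta+1)}\le V\le n^{-\varepsilon}V_n$, then
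$$B_n(V)\asymp(nV)^{-(\beta-\nu)/(2\nu+1)}.$$
\end{itemize}
\end{theo}

Part (ii) is the classical tradeoff. It applies while the bandwidth exceeds the
accuracy $h_n$ with which the landmark can be located. Past that point the bias
falls only logarithmically. For every variance in part (i) that is bounded by a
fixed power of $n$ and has $\lambda\ge n^\varepsilon$, the least bias has the same
order
\begin{equation}\label{eq:floor}
b_n=n^{-\frac{(\beta-r)(\beta-\nu)}{2\beta+1}}\,
(\log n)^{-\frac{(\beta+r+1)(\beta-\nu)}{2\beta+1}} .
\end{equation}
We call $b_n$ the \emph{bias floor}. When $\beta=r+1$, the range in part (ii) is
empty. This is the situation for a peak under the smoothness assumed in
\cite{HMRB}: taking $\beta=2$ and $(r,\nu)=(1,0)$ gives \eqref{eq:headline}.

\begin{remark}\label{rem:gap}
For $\beta>r+1$ and $\nu\ge0$, we do not determine $B_n$ up to constants when
$n^{-\varepsilon}<\lambda<n^\varepsilon$. There monotonicity gives only
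$B_n(V)=h_n^{\beta-\nu}n^{\OO(\varepsilon)}$. The estimator uses $f$, $\beta$ and
the region $\Omega$. Its purpose is to show that the lower bound is sharp, and we
make no claim about its practical performance. The lower bound holds a fortiori
when $f$ is unknown.
\end{remark}

The gain in \cite{HMRB} is obtained for each fixed $m$, with no claim of
uniformity. One might hope to escape the floor in the same way. This is not
possible.

\begin{coro}\label{cor:fixed}
Under assumptions 1--7, let $\mathcal U$ be a sufficiently small open $C^\beta$
ball centered at $m_0$. Let $T_n$ be any estimators, and let
$\varepsilon_n\downarrow0$. The set of $m\in\mathcal U$ for which both
$$\E_mT_n^2\le n^{\OO(1)}\qquad\text{and}\qquad
\E_mT_n-\theta(m)=\OO(\varepsilon_nb_n)$$
hold as $n\to\infty$, with constants that may depend on $m$, is of first category.
In particular its complement is dense in $\mathcal U$.
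\end{coro}

Spectra are often recorded in many short runs. Suppose that there are $M$
independent runs of size $n$, and that we report $M^{-1}\sum_jT_j$, where $T_j$ is
any function of the $j$th run and may depend on $M$. Let $R_{n,M}$ be the least
worst-case root mean square error over $\F$ of such an average.

\begin{coro}\label{cor:average}
Under assumptions 1--7, with $\beta=r+1$ and $\nu\ge0$, for large $n$ and
$2\le M\le e^{cn}$,
$$R_{n,M}\asymp n^{-(\beta-\nu)/(2\beta+1)}(\log M)^{-\gamma(\beta-\nu)} .$$
\end{coro}

Pooling the raw data gives the rate $(nM)^{-(\beta-\nu)/(2\beta+1)}$ instead. For
a level crossing of a $C^1$ curve, the two rates are $n^{-1/3}(\log M)^{-2/3}$ and
$(nM)^{-1/3}$. So the loss of rate found in \cite{BDS} for the isotonic estimator
occurs for every choice of the $T_j$.

\section{Examples}\label{sec:examples}

\subsection{Checking the assumptions}

Let $m_0\in C^\beta$ be strictly positive. Suppose that $G(t^0;m_0)=0$, with
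distinct landmarks in $(0,1)$, and that $\partial_tG(t^0;m_0)$ is invertible.
Changing the sign of one equation if necessary makes the determinant positive. By
the inverse function theorem, assumptions 3 and 4 then hold on a small ball
$\Omega$ around $t^0$ for
$$\F=\{m:\ \|m\|_{C^\beta}\le L,\ \|m-m_0\|_{C^{r+1}}\le\rho\},$$
with any $L>\|m_0\|_{C^\beta}$ and $\rho$ small. Larger classes are also allowed.
For the location or the height, one may take all positive $m$ with
$\|m\|_{C^\beta}\le L$, $m''\le-c$ and summit in $[1/4,3/4]$.

In each example below the Jacobian is triangular. It is invertible as soon as the
denominators shown are nonzero. A dot denotes the derivative in the direction $g$.

\subsection{The descriptors of a peak}

\emph{Location and height.} The summit solves $m'(t_1)=0$, so
$\dot t_1=-g'(t_1)/m''(t_1)$ and the location has type $(1,1)$. The height
$\theta=m(t_1)$ has $\dot\theta=g(t_1)$, so its type is $(1,0)$.
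\smallskip

\emph{Width, area and ratio of areas.} The half maximum points $t_2<t_1<t_3$
satisfy
$$\dot t_i=\frac{g(t_1)/2-g(t_i)}{m'(t_i)},\qquad i=2,3 .$$
No derivative of $g$ appears. Since $m'(t_2)>0>m'(t_3)$, the coefficient of
$g(t_1)$ in $\dot t_3-\dot t_2$ is nonzero. Hence the width has type $(1,0)$. So
does the area $A_1=\int_{t_2}^{t_3}m$, because
$$\dot A_1=\int_{t_2}^{t_3}g+\tfrac12m(t_1)(\dot t_3-\dot t_2).$$
If $A_2$ is the corresponding area for a second, disjoint peak, the ratio solves
$t_kA_2-A_1=0$, which has the form \eqref{eq:G}. Its derivative is
$(\dot A_1-\theta\dot A_2)/A_2$, and the type is again $(1,0)$.
\smallskip

\emph{Other areas.} The area between two valleys $t_1<t_2$ has
$$\dot\theta=\int_{t_1}^{t_2}g-\frac{m(t_2)g'(t_2)}{m''(t_2)}
+\frac{m(t_1)g'(t_1)}{m''(t_1)},$$
and type $(1,1)$. The area above a known background level, between its two
crossings $t_1<t_2$, has $\dot t_i=-g(t_i)/m'(t_i)$ and
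$\dot\theta=g^{(-1)}(t_2)-g^{(-1)}(t_1)$. Its type is $(0,-1)$.
\smallskip

\emph{Crossings and inflections.} A level crossing has type $(0,0)$ by the last
computation. An inflection point has $\dot t_1=-g''(t_1)/m'''(t_1)$ and type
$(2,2)$. The slope at that point has $\dot\theta=g'(t_1)$ and type $(2,1)$.

\begin{table}[H]
\centering
\begin{tabular}{|l||c|c|}
\hline
Feature & $(r,\nu)$ & Bias floor $b_n$\\
\hline\hline
Location; area between valleys & $(1,1)$ & $n^{-1/5}(\log n)^{-4/5}$\\
Height; half maximum width, area, area ratio & $(1,0)$ & $n^{-2/5}(\log n)^{-8/5}$\\
Level crossing & $(0,0)$ & $n^{-4/5}(\log n)^{-6/5}$\\
Area above a known level & $(0,-1)$ & $n^{-6/5}(\log n)^{-9/5}$\\
\hline
\end{tabular}
\caption{\textsf{The floor \eqref{eq:floor} for a twice continuously
differentiable curve.}}
\end{table}

The three definitions of peak area have three different floors, whereas the area
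over a window fixed in advance has an unbiased estimator. How much bias can be
removed from a peak area therefore depends on how the ends of the peak are
defined.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:iso}}

For fixed $t$, the integrand in \eqref{eq:Phi} is a function of the finite vector
$y=(u^{(j)}(t_i))_{i\le p,\,-1\le j\le r+1}$. It is a polynomial in $y$ multiplied
by $D_h$ of an affine function of $y$. Each factor has the form
$\int e^{w\cdot y}\pi(\mathrm dw)$ for a compactly supported complex measure
$\pi$: the first by Cauchy's formula, and the second by the definition of $D$. The
product has the same form. For fixed $h$, the supports and total variations of
these measures are bounded uniformly in $t$. By Fubini's theorem it is enough to
prove the identities for two functionals $e^{P(u)}$ and $e^{P'(u)}$, where $P$ and
$P'$ are finite linear combinations of evaluations $u^{(j)}(x)$.

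Put $\alpha_i=P(Z_{i,z})$ and $\alpha_i'=P'(Z_{i,z'})$. For these functionals,
$U_z$ and $U_{z'}$ become $\prod_{i\le N}(1+2\alpha_i/n)$ and
$\prod_{i\le N}(1+2\alpha_i'/n)$. The Poisson generating function gives
\begin{align*}
\E\prod_{i\le N}(1+2\alpha_i/n)&=e^{\E\alpha_1},\\
\E\prod_{i\le N}(1+2\alpha_i/n)(1+2\overline{\alpha_i'}/n)
&=\exp\Big(\E\alpha_1+\E\overline{\alpha_1'}+\frac2n\E\alpha_1\overline{\alpha_1'}\Big).
\end{align*}
The second formula also gives the integrability needed for Fubini's theorem.

Now $\E\alpha_1=P(H_z*m)$, and likewise for $\alpha_1'$. The pair
$(P(\zeta_z),P'(\zeta_{z'}))$ is circular Gaussian, with
$\E P(\zeta_z)\overline{P'(\zeta_{z'})}=(2/n)\E\alpha_1\overline{\alpha_1'}$. The
Gaussian moment generating function therefore gives the same two expressions for
$\widetilde U$. \qed

\subsection{Proof of Proposition \ref{prop:exp}}

Write $t^*=t(m)$ and $\theta=\theta(m)$. Let $\Lambda$ be the last row of
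$\partial_tG(t^*;m)^{-1}$. Then $|\Lambda|\le1/\kappa$ and
$\dot\theta_m(g)=-\Lambda G_1(t^*;g)$. By assumption 5,
\begin{equation}\label{eq:cancel}
|\Lambda c_{ir}(t)|\le C|t-t^*|\qquad\text{if }q=2 .
\end{equation}

\emph{Step 1: the surrogate at $m$.} By assumption 4, $G(\cdot;m)$ is a $C^1$
diffeomorphism of $\Omega$ onto its image. Denote its inverse by $\xi$. We have
$\omega=1$ on a closed ball of fixed radius $c$ around $t^*$. The boundary of this
ball is mapped at distance at least $\kappa c$ from the origin, so the image of
the ball contains $\{|y|<\kappa c\}$. Extend $\omega\circ\xi$ by zero. Changing
variables and using the moments and the rapid decay of $D$, we get
\begin{equation}\label{eq:base}
\begin{gathered}
\Phi(m)=\int\omega(\xi(y))\,\xi_k(y)\,D_h(y)\dd y,\\
\int\mathrm d\mu_m=1+\OO(h^2),\qquad \int G(\cdot;m)\dd\mu_m=\OO(h^2).
\end{gathered}
\end{equation}

In the terms of \eqref{eq:G} with index $i$, replace $m^{(-1)}$ by its Taylor
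polynomial of degree $\lfloor\beta\rfloor+1$ at $t_i^*$, and replace its
derivatives accordingly. Call the result $\bar G(t)$. This is a polynomial map
with bounded coefficients. It has the same value and Jacobian at $t^*$ as
$G(\cdot;m)$. It therefore has a local inverse $\bar\xi$ on a fixed neighborhood
of zero, with bounded derivatives of each order and $\nabla\bar\xi_k(0)=\Lambda$.
By Taylor's formula and \eqref{eq:cancel}, the difference $d(t)=G(t;m)-\bar G(t)$
satisfies
$$|d(t)|\le C|t-t^*|^{\beta-r},\qquad|\Lambda d(t)|\le C|t-t^*|^{\beta-\nu}.$$
For small $y$ and $t=\xi(y)$ we have $|t-t^*|\le|y|/\kappa$, and $|d(t)|\le C|y|$
because $\beta-r\ge1$. Hence
$$\xi_k(y)=\bar\xi_k(y-d(t))=\bar\xi_k(y)-\Lambda d(t)+\OO(|y|\,|d(t)|)
=\bar\xi_k(y)+\OO(|y|^{\beta-\nu}).$$
So $\omega(\xi(y))\xi_k(y)$ is within $C|y|^{\beta-\nu}$ of the Taylor polynomial
of $\bar\xi_k$ of degree $\lfloor\beta-\nu\rfloor$. This bound extends to all
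$y\in\R^k$, since the function is bounded. The integral of the polynomial against
$D_h$ is $\bar\xi_k(0)=\theta$. This proves \eqref{eq:approx}.
\medskip

\emph{Step 2: localization of $\mu_{m+g}$.} Let $g$ be deterministic for the
moment, and put $u=m+g$. Define $w(t)=1+|t-t^*|/h$ and
$$\bar N(t)=\sum_{i=1}^p\Big\{N_g(t_i)+N_g(t_i^*)
+\int_0^1N_g\big(t_i^*+x(t_i-t_i^*)\big)\dd x\Big\}.$$
The Paley--Wiener theorem gives, for every $A>0$,
$$|D(y+y')|\le C_A(1+|y|)^{-A}e^{2|y'|},\qquad y\in\R^k,\ y'\in\CC^k .$$
Also $|G(t;m)|\ge\kappa|t-t^*|$, $|G_1(t;g)|\le Ch\bar N(t)$ and
$|\partial_tG_1(t;g)|\le C\bar N(t)$. Consequently, for $0\le x\le1$, the map
$F_x=G(\cdot;m+xg)$ satisfies
\begin{equation}\label{eq:local}
|D_h(F_x)|\le C_Ah^{-k}w^{-A}e^{C\bar N},\qquad
|F_x|+|\partial_tF_x|\le C(1+\bar N).
\end{equation}

For any entire function $\varphi$ on $\CC^k$,
\begin{equation}\label{eq:null}
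\frac{\mathrm d}{\mathrm dx}\int\omega\,\varphi(F_x)\det\partial_tF_x\dd t
=-\int\varphi(F_x)\,(\nabla\omega)^{\top}\mathrm{adj}(\partial_tF_x)\,G_1(\cdot;g)\dd t .
\end{equation}
Indeed, for smooth maps the columns of $\mathrm{adj}(\partial_tF_x)$ are
divergence free, by Piola's identity. So the $x$-derivative of
$\varphi(F_x)\det\partial_tF_x$ is the divergence of
$\varphi(F_x)\,\mathrm{adj}(\partial_tF_x)\,G_1(\cdot;g)$, and \eqref{eq:null}
follows by integration by parts. It extends to $C^1$ maps by mollification.

Apply \eqref{eq:null} with $\varphi(y)=D_h(y)$ and with $\varphi(y)=y_lD_h(y)$. On
the support of $\nabla\omega$ we have $|t-t^*|\ge c$, so that $1\le Ch^2w^2$. Put
$$\mathcal I=\int_\Omega h^{-k}w(t)^{-k-1}e^{C\bar N(t)}\dd t,$$
where $C$ may be increased below. The weight $h^{-k}w^{-k-1}$ has total mass
between two positive constants. From \eqref{eq:base} and \eqref{eq:local} we
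obtain
\begin{equation}\label{eq:degree}
\Big|\int\mathrm d\mu_u-1\Big|+\Big|\int G(\cdot;u)\dd\mu_u\Big|\le Ch^2\,\mathcal I .
\end{equation}

\emph{Step 3: a bound for perturbations of any size.} We have the identity
\begin{equation}\label{eq:split}
t_k=\theta+\dot\theta_m(g)+\Lambda G(t;u)+S_0(t)-S_1(t),
\end{equation}
where
$$S_0(t)=t_k-\theta-\Lambda G(t;m),\qquad
S_1(t)=\Lambda G_1(t;g)-\Lambda G_1(t^*;g).$$
We claim that
\begin{equation}\label{eq:S}
|S_0|+|S_1|\le Ch^qw^2(1+\bar N).
\end{equation}
For $q=1$ this follows from $|S_0|\le C|t-t^*|$ and $|S_1|\le Ch\bar N$.

Let $q=2$. The function $S_0$ and its gradient vanish at $t^*$. Its terms with
$j<r$ are bounded in $C^2$. In its terms with $j=r$, replacing $m^{(r)}(t_i)$ by
$m^{(r)}(t_i^*)$ leaves a polynomial and makes an error $\OO(|t-t^*|^2)$, by
\eqref{eq:cancel}. Thus $|S_0|\le C|t-t^*|^2$. Each term of $S_1$ is at most
$C|t-t^*|h\bar N$ in modulus. For $j=r$ this follows from \eqref{eq:cancel}, and
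for $j<r$ it follows by integrating the derivative along the segment from $t^*$ to
$t$. This proves \eqref{eq:S}.

Put $\Gamma(g)=\Phi(m+g)-\theta-\dot\theta_m(g)$, and integrate \eqref{eq:split}
against $\mu_u$. We have $|\theta+\dot\theta_m(g)|\le C(1+\bar N(t))$ for every
$t$. Therefore \eqref{eq:local}, \eqref{eq:degree} and \eqref{eq:S} give
$$|\Gamma(g)|\le Ch^q\,\mathcal I .$$

\emph{Step 4: Gaussian perturbations.} Let $g$ be as in the proposition, with
$a+s>0$. Then $\bar N(t)$ is at most $Ca$ plus an integral, against a measure of
fixed finite mass, of moduli of centered Gaussian variables with second moments at
most $s^2$. Jensen's inequality gives $\|e^{C\bar N(t)}\|\le C'e^{C'(a+s^2)}$. By
Minkowski's inequality,
\begin{equation}\label{eq:Gamma}
\|\Gamma(g)\|\le Ch^qe^{C(a+s^2)}.
\end{equation}
The function $z\mapsto\Gamma(zg)$ is entire. Let $\Gamma_1(g)$ be its derivative
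at zero, which is linear in $g$, and let $Q(g)=\Gamma(g)-\Gamma(0)-\Gamma_1(g)$.
This gives the stated decomposition. By Cauchy's formula,
$$\Gamma_1(g)=\frac1{2\pi\mathrm i}\oint_{|z|=\frac1{a+s}}\frac{\Gamma(zg)}{z^2}\dd z,
\qquad
Q(g)=\frac1{2\pi\mathrm i}\oint_{|z|=2+\frac1{a+s}}\frac{\Gamma(zg)}{z^2(z-1)}\dd z .$$
Applying \eqref{eq:Gamma} to $zg$ on these two circles yields \eqref{eq:rem}. \qed

\subsection{Proof of Theorem \ref{th:lower}}

We use a small constant $\delta>0$, which is fixed at the end. Until then,
constants do not depend on $\delta$. Taking $A$ large makes both $h$ and $\ell$ as
small as we wish. Write $x_i=t_i(m_0)$. The coefficients $a^l_{ij}(m)$ are bounded
and continuous in $m$. So on a small ball around $m_0$, the two coefficients in
assumption 6 keep their signs and stay away from zero.
\medskip

\emph{Step 1: a tilt and a ripple.} Put $\ell'=2(1+\tau)h=2(h+\ell^{\beta-r})$.
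Define $\psi$ and $\phi$ through their primitives,
\begin{align*}
\psi^{(-1)}(x)&=\delta\,\ell^{\beta-r}\,\frac{(x-x_{i_0})^{r+1}}{(r+1)!}\,
\chi\Big(\frac{x-x_{i_0}}{\ell}\Big),\\
\phi^{(-1)}(x)&=\delta\,h^{\beta+1}\cos\Big(\frac{x-x_1}{h}-\frac{(\nu+1)\pi}{2}\Big)\,
\chi\Big(\frac{x-x_1}{\ell'}\Big).
\end{align*}
Each is supported in a short interval around one landmark. For
$-1\le j\le\lfloor\beta\rfloor+1$ we have $|\psi^{(j)}|\le C\delta\ell^{\beta-j}$
and $|\phi^{(j)}|\le C\delta h^{\beta-j}$. It follows that
$\|\psi\|_{C^\beta}+\|\phi\|_{C^\beta}\le C\delta$ and
\begin{equation}\label{eq:info}
n\int\psi^2\le C\delta^2\tau,\qquad
n\int\phi^2\le C\delta^2nh^{2\beta+1}(1+\tau).
\end{equation}
For $\delta$ small, the functions $m_{u,s}=m_0+u\psi+s\phi$ with $0\le u,s\le1$
belong to $\mathcal B$ and to the small ball above. By \eqref{eq:variation} and
$\beta-r\ge1$,
\begin{equation}\label{eq:move}
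\begin{aligned}
|t(m_{u,0})-t(m_0)|&\le C\delta\ell^{\beta-r}\le\min(\ell/2,\tau h),\\
|t(m_{u,s})-t(m_{u,0})|&\le C\delta h^{\beta-r}\le h .
\end{aligned}
\end{equation}

\emph{Step 2: the feature oscillates.} By \eqref{eq:move}, $\psi^{(r)}$ equals
$\delta\ell^{\beta-r}=\delta\tau h$ at the landmark $t_{i_0}(m_{u,0})$. The other
landmarks lie outside the support of $\psi^{(-1)}$. Hence
$$\frac{\mathrm d}{\mathrm du}\,t_1(m_{u,0})
=\delta\tau h\,\big\{a^1_{i_0r}(m_{u,0})+\OO(\ell)\big\}.$$
So the first landmark moves monotonically, over a distance at least
$c\delta\tau h$. With $S=\lfloor c_0\delta\tau\rfloor$ for a suitable $c_0>0$,
there are $0=u_0<\dots<u_S\le1$ such that $|t_1(m_{u_j,0})-x_1|=j\pi h$.

By \eqref{eq:move} again, the point $t_1(m_{u_j,s})$ lies where the cutoff in
$\phi$ equals one. There
$\phi^{(\nu)}(x)=\delta h^{\beta-\nu}\cos((x-x_1)/h)$, and at that point the
cosine has sign $(-1)^j$ and modulus at least $\cos1>1/2$. By assumption 5, no
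derivative of order above $\nu$ enters $\dot\theta$. Those of lower order
contribute $\OO(\delta h^{\beta-\nu+1})$. Integrating \eqref{eq:variation} over
$s$ gives
\begin{equation}\label{eq:alternate}
\pm(-1)^j\big\{\theta(m_{u_j,1})-\theta(m_{u_j,0})\big\}\ge c_1\delta h^{\beta-\nu},
\qquad0\le j\le S,
\end{equation}
where $\pm$ is the sign of $a^k_{1\nu}(m_0)$.

Suppose that the bias of $T$ on $\mathcal B$ is at most
$c_1\delta h^{\beta-\nu}/4$, and that $\V_{m_0}(T)$ is finite. By
\eqref{eq:alternate}, the function
$$\Delta(u)=\E_{m_{u,1}}T-\E_{m_{u,0}}T$$
alternates in sign along $u_0,\dots,u_S$, and
$|\Delta(0)|\ge c_1\delta h^{\beta-\nu}/2$.
\medskip

\emph{Step 3: analytic continuation.} In this step all norms are taken under
$m_0$. For one observation, the likelihood ratio of $m_0+g$ to $m_0$ is
$$L_g=\exp\Big(\frac{(Y-m_0(X))g(X)}{\sigma^2}-\frac{g(X)^2}{2\sigma^2}\Big)
\quad\text{or}\quad
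L_g=e^{-g(X)}\Big(1+\frac{g(X)}{m_0(X)}\Big)^Y .$$
Both formulas make sense for complex $g$, and both still have mean one. For
$|g|\le1$, the ratio and its derivative with respect to $g(X)$ are bounded by
$Ce^{C|Y|}$, whose conditional second moment is bounded. Thus
\begin{equation}\label{eq:lip}
\|L_g-L_{\tilde g}\|^2\le C\int|g-\tilde g|^2\qquad\text{when }|g|,|\tilde g|\le1 .
\end{equation}
By dominated convergence, the formula
$$\Delta(z)=\E_{m_0}\big[(T-\E_{m_0}T)\,
(L_{z\psi+\phi}^{\otimes n}-L_{z\psi}^{\otimes n})\big]$$
extends $\Delta$ holomorphically to $|z|<3$.

Fix such a $z$, and write $L=L_{z\psi}$ and $\tilde L=L_{z\psi+\phi}$. By
\eqref{eq:info} and \eqref{eq:lip},
$$n\|L-1\|^2\le\alpha:=C\delta^2\tau,\qquad
n\|\tilde L-L\|^2\le\tilde\alpha:=C\delta^2nh^{2\beta+1}(1+\tau).$$
For $y\in\CC$ the variable $L+y(\tilde L-L)$ has mean one. Hence the polynomial
$P(y)=(L+y(\tilde L-L))^{\otimes n}$ satisfies
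$$\|P(y)\|\le\big(1+2(\alpha+|y|^2\tilde\alpha)/n\big)^{n/2}
\le e^{\alpha+|y|^2\tilde\alpha}.$$
Schwarz's lemma on the disc of radius $\max(1,\tilde\alpha^{-1/2})$ gives
$\|P(1)-P(0)\|\le2\tilde\alpha^{1/2}e^{\alpha+\tilde\alpha+1}$. Since
$nh^{2\beta+1}\le1$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:growth}
|\Delta(z)|^2\le C\delta^2\,\V_{m_0}(T)\,nh^{2\beta+1}(1+\tau)\,e^{C_2\delta^2\tau},
\qquad|z|<3 .
\end{equation}

\emph{Step 4: counting zeros.} By Step 2, $\Delta$ has at least $S$ zeros in
$(0,1)$. Jensen's formula gives $\max_{|z|=e}|\Delta(z)|\ge e^S|\Delta(0)|$.
Comparing with \eqref{eq:growth},
$$\V_{m_0}(T)\ge\frac{c\,v(h)}{1+\tau}\exp\big\{(2c_0\delta-C_2\delta^2)\tau\big\}.$$
Now fix $\delta\le c_0/C_2$, small enough for the earlier steps. The exponent is
then at least $c_0\delta\tau$, and half of it absorbs the factor $1+\tau$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

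Take $A$ so large that $\ell_0$ is smaller than the distance from $I$ to
$\{0,1\}$. Put $g_z=H_z*m-m$. For $x\in I$, $0\le j\le J$ and $-1\le i\le r+1$,
the usual kernel bounds are
\begin{equation}\label{eq:kernel}
|(K_{\ell_j}*m-m)^{(i)}(x)|\le C\ell_j^{\beta-i},\qquad
\int_0^1|K_{\ell_j}^{(i)}(x-y)|^2\dd y\le C(1+\ell_j^{-2i-1}).
\end{equation}
At $z=1$ they give $[g_1]\le Ch^{\beta-r-1}\le C$ and
$[\zeta_1]^2\le C/(nh^{2r+3})$. Write $\mathcal L=\dot\theta_m+\Gamma_1$. By
\eqref{eq:kernel}, assumption 5 and Proposition~\ref{prop:exp},
\begin{equation}\label{eq:linear}
|\mathcal L(g_1)|+|Q(g_1)|\le Ch^{\beta-\nu},\qquad
\|\mathcal L(g_1+\zeta_1)\|^2\le C/n+Cv(h).
\end{equation}
Here we used $h^{2(\beta-\nu)}\le v(h)$.

The functions $g_z$ and $\zeta_z$ are polynomials in $z$ of degree at most $J$,
and we shall take $W\ge J$. So $\Pi_W$ keeps the linear terms in full. Since
$\Pi_W$ is a contour integral, Lemma~\ref{lem:iso} gives
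\begin{align}
\E T^\circ&=\Phi(m)+\mathcal L(g_1)+\Pi_WQ(g_z),\label{eq:mean}\\
\|T^\circ-\Phi(m)\|&=\|\mathcal L(g_1+\zeta_1)+\Pi_WQ(g_z+\zeta_z)\|.\label{eq:second}
\end{align}
We first prove that
\begin{equation}\label{eq:goal}
|\E T^\circ-\theta(m)|\le Ch^{\beta-\nu},\qquad
\|T^\circ-\Phi(m)\|^2\le\frac Cn+Cv(h)\big(1+n^\eta\tau e^{C\tau}\big).
\end{equation}

If $\ell\le h$, then $J=0$ and nothing depends on $z$. In this case
$nh^{2r+3}\ge nh^{\beta+r+2}\ge1$, so $[\zeta_1]\le C$. By \eqref{eq:rem},
$$\|Q(g_1+\zeta_1)\|\le Ch^q([g_1]+[\zeta_1])\le Cv(h)^{1/2},$$
and \eqref{eq:goal} follows from \eqref{eq:approx} and
\eqref{eq:linear}--\eqref{eq:second}.

Now let $\ell>h$. From \eqref{eq:kernel}, \eqref{eq:scales} and $\ell_j>h/2$,
\begin{equation}\label{eq:series}
[g_z]\le C\tau\sum_{j=0}^J\big(2^{-(\beta-r)}|z|\big)^j,\qquad
[\zeta_z]\le C\sqrt\tau\sum_{j=0}^J\big(2^{r+1/2}|z|\big)^j .
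\end{equation}
Because $2^J\asymp\ell/h$, we also have
\begin{equation}\label{eq:ends}
h^q\tau\,2^{-J(\beta-r)}\asymp h^{\beta-\nu},\qquad
h^{2q}\tau\,2^{J(2r+1)}\asymp v(h).
\end{equation}
We shall bound the bias on a large circle, where the first series in
\eqref{eq:series} still converges, and the variance on a small circle, where the
second does. Fix $0<\varepsilon\le1/2$. Constants may now depend on $\varepsilon$.
\medskip

\emph{Bias.} On the circle $|z|=R_+=2^{(1-\varepsilon)(\beta-r)}\ge\sqrt2$ we have
$[g_z]\le C\tau$. By \eqref{eq:rem}, $|Q(g_z)|\le Ch^q\tau e^{C_1\tau}$ there, for
some constant $C_1$. Choose
\begin{equation}\label{eq:W}
W=\Big\lceil\frac J{1-\varepsilon}+3C_1\tau\Big\rceil .
\end{equation}
Since $2^{3/2}>e$, Cauchy's estimates and \eqref{eq:ends} give
$$|Q(g_1)-\Pi_WQ(g_z)|\le CR_+^{-W}h^q\tau e^{C_1\tau}
\le Ch^q\tau\,2^{-J(\beta-r)}\le Ch^{\beta-\nu}.$$
With \eqref{eq:approx}, \eqref{eq:linear} and \eqref{eq:mean}, this is the first
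half of \eqref{eq:goal}.
\medskip

\emph{Variance.} On the circle $|z|=R_-=2^{-(1+\varepsilon)(r+1/2)}\le1/\sqrt2$ we
have $[g_z]\le C\tau$ and $[\zeta_z]\le C\sqrt\tau$. Hence
$\|Q(g_z+\zeta_z)\|\le Ch^q\tau e^{C\tau}$ there. Cauchy's estimates,
\eqref{eq:ends} and the inequality
$(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$ give
$$\|\Pi_WQ(g_z+\zeta_z)\|^2\le CR_-^{-2W}h^{2q}\tau^2e^{C\tau}
\le C\,v(h)\,\tau e^{C\tau}(\ell/h)^{4\varepsilon(2r+1)} .$$
We have $\ell/h\le n$, so it suffices to take $4\varepsilon(2r+1)\le\eta$. If
$\beta=r+1$, then $\ell/h=\tau$, and the last factor is absorbed in $e^{C\tau}$.
With \eqref{eq:linear} and \eqref{eq:second}, this completes the proof of
\eqref{eq:goal}.
\medskip

\emph{Return to $n$ observations.} Chernoff's bound gives
$\PP(N>n)\le e^{-n/6}$. By \eqref{eq:goal}, $\|T^\circ\|\le Cn^Ce^{C\tau}$, with
constants that do not increase with $A$. Moreover
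$\tau=n\ell^{2\beta+1}\le n\ell^{\beta+r+1}\le n/A$. So for $A$ large,
$$|\E\widehat\theta_h-\E T^\circ|\le\|T^\circ\|\,e^{-n/12}\le Ce^{-n/24}\le Ch^{\beta-\nu}.$$
Finally, conditional Jensen's inequality gives
$$\V(\widehat\theta_h)\le\|T^\circ\mathbf 1_{\{N\le n\}}-\Phi(m)\|^2
\le\|T^\circ-\Phi(m)\|^2+Ce^{-n/6}.$$
The theorem follows from \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{th:frontier}}

By \eqref{eq:scales},
$$h=h_n\tau^{-\gamma},\qquad nh=(n/\tau)^\gamma,\qquad v(h)=V_n\tau^{\gamma(2\nu+1)}.$$
Thus every $\tau$ with $1\le\tau\le A^{-1/\gamma}n$ is admissible in
Theorems~\ref{th:lower} and~\ref{th:upper}.
\smallskip

(i) Take $\tau=C'\log\lambda$. For $C'$ large, the variance bound in
Theorem~\ref{th:lower} exceeds $\lambda V_n$ whenever $\lambda\ge2$. Therefore
\begin{equation}\label{eq:lowerall}
B_n(\lambda V_n)\ge c\big(h_n(\log\lambda)^{-\gamma}\big)^{\beta-\nu},
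\qquad2\le\lambda\le e^{cn}.
\end{equation}
For the upper bound, use Theorem~\ref{th:upper} with $\eta=\varepsilon/2$, or with
$\eta=0$ if $\beta=r+1$. In both cases $n^\eta\le\lambda^{1/2}$. Take
$\tau=c'\log\lambda$ with $c'$ small. For $\lambda$ large we have $\tau\ge1$, and
the variance is at most $C''/n+C''V_n\lambda^{3/4}$. This is at most $V$ once $nV$
and $\lambda$ exceed a constant.
\smallskip

(ii) For the lower bound, choose $h$ so that $v(h)=C'V$, with $C'$ large. For the
upper bound, choose $h$ so that $v(h)=V/C'$. Both bandwidths lie between $h_n$ and
$n^{-1/(2\beta+1)}$ when $n$ is large and $C\ge C'$. For the second choice,
$\tau\le n^{-\varepsilon/(2\nu+1)}$. Theorem~\ref{th:upper} with
$\eta=\varepsilon/(2\nu+1)$ then bounds the variance by a constant multiple of
$v(h)$, and hence by $V$ for $C'$ large. For both choices
$h^{\beta-\nu}\asymp(nV)^{-(\beta-\nu)/(2\nu+1)}$. \qed

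\subsection{Proof of Corollary \ref{cor:fixed}}

Take $\mathcal U\subset\F$ so small that assumption 6 holds at each of its points.
The set in question is contained in the union, over integers $j\ge2$, of the sets
$$\mathcal A_j=\{m\in\mathcal U:\ \E_mT_n^2\le n^j\text{ and }
|\E_mT_n-\theta(m)|\le j\varepsilon_nb_n\text{ for all }n\ge j\}.$$
Each $\mathcal A_j$ is closed in $\mathcal U$. Indeed, for fixed $n$ the law of
the sample is continuous in $m$ for the total variation distance. The bound on the
second moment passes to the limit by truncation, and the means then converge by
uniform integrability.

Suppose that $\mathcal A_j$ contains a ball. Apply Theorem~\ref{th:lower} at its
center, with $\tau=C'\log n$. Then $h^{\beta-\nu}$ is a constant multiple of
$b_n$, so the bias condition holds for large $n$. For $C'$ large, the variance at
the center exceeds $n^j$, which is a contradiction. Thus each $\mathcal A_j$ is
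nowhere dense. The last assertion is Baire's theorem. \qed

\subsection{Proof of Corollary \ref{cor:average}}

Here $V_n=h_n^{2(\beta-\nu)}\ge1/n$. For the upper bound, use $\widehat\theta_h$ in
each run, with $\tau=\max(1,c'\log M)$ and $c'$ small. By Theorem~\ref{th:upper},
the average has squared bias at most $CV_n\tau^{-2\gamma(\beta-\nu)}$ and variance
at most $CV_ne^{C\tau}/M\le CV_nM^{-1/2}$. This gives the stated rate.

For the lower bound, let $\bar T=M^{-1}\sum_jT_j$. We may assume that its mean
square error is at most $V_n$ throughout $\F$, since otherwise there is nothing to
prove. Apply all the $T_j$ to one and the same sample of size $n$, and call their
average $T$. Then $\E_mT=\E_m\bar T$ and
$$\V_m(T)\le\frac1M\sum_j\V_m(T_j)=M\,\V_m(\bar T)\le MV_n .$$
So the worst-case bias of $\bar T$ is at least $B_n(MV_n)$, and
\eqref{eq:lowerall} finishes the proof. \qed

\begin{thebibliography}{99}\small

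\bibitem{BDS} M.~Banerjee, C.~Durot and B.~Sen. Divide and conquer in nonstandard
problems and the super-efficiency phenomenon. \emph{Ann. Statist.} 47, 2019.
arXiv:1605.04446.

\bibitem{Bar} V.~Bargmann. On a Hilbert space of analytic functions and an
associated integral transform. \emph{Comm. Pure Appl. Math.} 14, 1961.

\bibitem{BGZ} E.~Belitser, S.~Ghosal and H.~van Zanten. Optimal two-stage
procedures for estimating location and size of the maximum of a multivariate
regression function. \emph{Ann. Statist.} 40, 2012.

\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite
polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}
39, 2011.

\bibitem{DSH} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the
bias-variance trade-off. \emph{Ann. Statist.} 51, 2023. arXiv:2006.00278.

\bibitem{Dor} T.~Dorigo. The greedy bump bias: local profiling geometry and the
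look-elsewhere effect. arXiv:2609.03581, 2026.

\bibitem{DS} H.~Doss and J.~Sethuraman. The price of bias reduction when there is
no unbiased estimate. \emph{Ann. Statist.} 17, 1989.

\bibitem{Glad} I.~K. Glad. Parametrically guided non-parametric regression.
\emph{Scand. J. Statist.} 25, 1998.

\bibitem{Has} R.~Z. Hasminskii. Lower bound for the risks of nonparametric
estimates of the mode. In \emph{Contributions to Statistics}, Reidel, 1979.

\bibitem{HMRB} N.~Hengartner, E.~Matzner-L\o ber, L.~Rouvi\`ere and T.~Burr.
Multiplicative bias corrected nonparametric smoothers. arXiv:0908.0128, 2009.

\bibitem{HP} K.~Hirano and J.~R. Porter. Impossibility results for
nondifferentiable functionals. \emph{Econometrica} 80, 2012.

\bibitem{JLN} M.~C. Jones, O.~Linton and J.~P. Nielsen. A simple bias reduction
method for density estimation. \emph{Biometrika} 82, 1995.

\bibitem{KP} G.~Kerkyacharian and D.~Picard. Estimating nonquadratic functionals
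of a density using Haar wavelets. \emph{Ann. Statist.} 24, 1996.

\bibitem{KZ} V.~Koltchinskii and M.~Zhilova. Efficient estimation of smooth
functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.} 57, 2021.

\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$
norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.

\bibitem{LN} O.~Linton and J.~P. Nielsen. A multiplicative bias reduction method
for nonparametric regression. \emph{Statist. Probab. Lett.} 19, 1994.

\bibitem{LB} R.~C. Liu and L.~D. Brown. Nonexistence of informative unbiased
estimators in singular problems. \emph{Ann. Statist.} 21, 1993.

\bibitem{Low} M.~G. Low. Bias-variance tradeoffs in functional estimation
problems. \emph{Ann. Statist.} 23, 1995.

\bibitem{Mul} H.-G. M\"uller. Adaptive nonparametric peak estimation. \emph{Ann.
Statist.} 17, 1989.

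\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Self-regularizing property of nonparametric
maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

\bibitem{Rob} J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart. Higher order
influence functions and minimax estimation of nonlinear functionals. \emph{IMS
Collections} 2, 2008.

\bibitem{Wag} W.~Wagner. Unbiased Monte Carlo evaluation of certain functional
integrals. \emph{J. Comput. Phys.} 71, 1987.

\end{thebibliography}

\end{document}
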